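# The Quadratic Kernel Is the Only Kernel Function with a Semidefinite Representable Barrier for SDP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kernel function $\psi$ defines the barrier $\Psi=Tr\,\psi(V)$, where $V$ is the Nesterov-Todd scaled matrix of a primal-dual pair in semidefinite programming (SDP). We ask whether $\Psi$, as a function of the feasible pair, can itself be represented by an SDP. We prove that this holds for every strictly feasible problem if and only if $\psi$ is a multiple of $(t-1)^2$. For the kernels with $\psi'(t)=t-t^{-p}$ and rational $0<p<1$, we give a problem of order 17 whose sufficiently large neighborhoods $\{\Psi\le\tau\}$ are convex and semialgebraic, but are not spectrahedral shadows. For rational $p>1$ its neighborhoods are shadows, but their size tends to infinity with $\tau$. We also show that, for matrices of order at least 8, the convex functions $Tr(X^{-1}S^{-1})$ and $-Tr(X^{1/2}SX^{1/2})^s$, $0<s<1/2$, have no semidefinite representation.

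**Keywords:** Semidefinite Programming; Kernel Functions; Nesterov-Todd Scaling; Spectrahedral Shadows; Sums of Squares

## 1. Introduction

We consider the primal-dual pair

$$(P)\quad \min\{Tr(CX): Tr(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\quad \max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},$$

where $C\in\mathbb S^n$ and the matrices $A_i\in\mathbb S^n$ are linearly independent. We call $n$ the order of the pair.

Kernel functions were brought into interior-point methods by Peng *et al.* [1] and Bai *et al.* [2]. Bouali and Kabbaj [3] built the feasibility step of a full Nesterov-Todd (NT) step method on the kernels with $\psi'(t)=t-t^{-p}$, $0\le p\le1$. For $p<1$ the nonlinear part of their barrier is a negative multiple of

$$Tr\,(X^{1/2}SX^{1/2})^{s},\qquad s=(1-p)/2. \tag{1}$$

The resulting range $0<s\le1/2$ is exactly the range of positive exponents for which (1) is jointly concave; see Hiai [4]. The barrier is therefore a convex function of the feasible pair, and it is natural to ask whether it is semidefinite representable. If so, minimizing it over several search directions, or minimizing the duality gap over one of its level sets, would again be an SDP.

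The known results suggest a positive answer. In linear optimization these barriers are second-order cone representable for rational $p\ne1$, and representable symmetric functions of the eigenvalues of one matrix are semidefinite representable [5]. For $s=1/2$, the function (1) is the fidelity, which has a well-known representation [6]. Fawzi and Saunderson [7] represented Lieb's function and several of its relatives for rational exponents.

On the other side, Scheiderer [8] found the first convex semialgebraic sets without a semidefinite representation. Later examples include sets of separable states (Fawzi [9]) and copositive cones (Bodirsky *et al.* [10]). We know of no earlier result that decides the question for (1) with rational $s<1/2$, $s\neq0$, or for the neighborhoods of the central path.

In this paper we show that the answer is negative for every kernel except the member $p=0$ of the above family and its multiples. We use the principle, due to Scheiderer [8], that a representation forces certain polynomials to be sums of squares, in a form close to [9]. To apply it, we use the invariance of the spectrum of $V$ under a group of block triangular matrices. This extends the principle to limits of representations of bounded size, which allows us to pass from free pairs $(X,S)$ to feasible ones.

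Throughout, $\|\cdot\|$ is the Frobenius norm, $\langle\cdot,\cdot\rangle$ is the trace inner product, eigenvalues $\lambda_i$ are listed in increasing order, and $\Omega_n:=\mathbb S^n_{++}\times\mathbb S^n_{++}$. We abbreviate "sum of squares of real polynomials" to SOS.

## 2. The Statement of the Results

### 2.1. The Barrier Function

For a pair $W=(X,S)$ of positive semidefinite matrices, let $v_1(W)\le\dots\le v_n(W)$ be the square roots of the eigenvalues of $XS$. For a scalar function $g$ we put

$$f_g(W):=\sum_{i=1}^n g(v_i(W)).$$

Let $\mathcal F\subseteq\Omega_n$ be the set of positive definite pairs that satisfy the equations of $(P)$ and $(D)$. The problems are *strictly feasible* if $\mathcal F\neq\emptyset$. For any fixed $(X^0,S^0)\in\mathcal F$, orthogonality gives

$$Tr(XS)=Tr(XS^0+X^0S-X^0S^0),\qquad (X,S)\in\mathcal F, \tag{2}$$

so the duality gap is affine on $\mathcal F$.

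A *kernel function* is a twice differentiable $\psi:(0,\infty)\to[0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$. We allow $\psi(0):=\lim_{t\downarrow0}\psi(t)$ to be finite. The NT scaled matrix $V$ has eigenvalues $v_i/\sqrt\mu$. Since dividing $b$ and $X$ by $\mu$ reduces any barrier parameter to 1, we take $\mu=1$. Thus

$$\Psi:=f_\psi\ \text{ on }\mathcal F,\qquad \Psi:=+\infty\ \text{ elsewhere},\qquad \mathcal N(\tau):=\{W:\Psi(W)\le\tau\}.$$

Our main examples are

$$\psi_p(t)=\frac{t^2-1}{2}+\frac{t^{1-p}-1}{p-1},\qquad p\ge0,\ p\ne1.$$

We have $\psi_0(t)=(t-1)^2/2$. The barrier of $\psi_3$ is $2\delta^2$, where $\delta=\frac12\|V^{-1}-V\|$ is the proximity measure used in [3]. Moreover, $\psi_p(0)=(1+p)/(2-2p)$ for $p<1$, and $\psi_p(0)=\infty$ for $p>1$.

### 2.2. Semidefinite Representations

A set $K$ is a *(spectrahedral) shadow of size $k$* if

$$K=\{w:\ L(w,y)\succeq0\ \text{ for some }y\in\mathbb R^k\}$$

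for an affine map $L$ with values in $\mathbb S^k$. The preimage of $K$ under an affine map is a shadow of the same size.

An extended real function $f$ is *semidefinite representable* (SDr) *of size $k$* if $f(w)=\inf\{t:(w,t)\in K\}$ for a shadow $K$ of size $k$. This includes all functions whose epigraph is a shadow. An SDr function is convex and semialgebraic. The size is preserved under affine substitutions, multiplication by positive constants, and addition of affine functions.

We call $f:\Omega_8\to\mathbb R$ a *bounded limit* if it is the pointwise limit on $\Omega_8$ of SDr functions of one fixed size $k$. By convexity, these functions are eventually finite on any given polytope in $\Omega_8$ with nonempty interior. Hence the convergence is uniform on compact subsets of $\Omega_8$ ([11], Theorem 10.8). By a diagonal argument, a finite pointwise limit of bounded limits with the same $k$ is again a bounded limit.

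### 2.3. The Main Theorems

One problem of order 17 serves as our example. Let $X^{(1)},X^{(2)},x$ be the diagonal blocks, of orders $8,8,1$, of the primal variable. Let $(E)$ be the pair whose primal problem is

$$\min\{Tr\,X^{(2)}+x:\ X^{(2)}-X^{(1)}=xI\}$$

over $\mathbb S^{17}_+$. For $(X,S)\in\Omega_8$ with $S\prec I$ and for $x>0$, the pair

$$J(X,S,x):=\big(\mathrm{diag}(X,\ xI+X,\ x),\ \ \mathrm{diag}(S,\ I-S,\ 1+Tr\,S)\big) \tag{3}$$

is strictly feasible for $(E)$, and its duality gap is $9x+Tr\,X$.

**Theorem 1** *For a kernel function $\psi$, the following are equivalent:*

*a) $\Psi$ is SDr for every strictly feasible pair;*

*b) $\Psi$ is convex for every strictly feasible pair of order 2, and is SDr for $(E)$;*

*c) $\psi(t)=c(t-1)^2$ for some $c>0$.*

**Theorem 2** *Let $\psi=\psi_p$, where $p\ge0$ is rational and $p\ne1$, and let $\tau>0$.*

*a) For every strictly feasible pair, $\mathcal N(\tau)$ is convex and semialgebraic. It is a shadow if $p=0$ or if $\tau<\psi_p(0)$.*

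*b) If $0<p<1$ and $\tau>8\psi_p(0)$, then the neighborhood $\mathcal N(\tau)$ of $(E)$ is not a shadow.*

*c) If $p>1$, then the least size of the neighborhood $\mathcal N(\tau)$ of $(E)$ tends to infinity as $\tau\to\infty$.*

Thus a single neighborhood can fail to be a shadow for the finite barriers $0<p<1$ of [3], but not for $p>1$. Part c) applies in particular to the sets $\{\delta\le\tau\}$.

**Theorem 3** *Let $n\ge8$ and $g:(0,\infty)\to\mathbb R$. The function $f_g$ on $\Omega_n$, extended by $+\infty$, is SDr if and only if $g(t)=\alpha-\beta t$ with $\beta\ge0$.*

The choices $g(t)=t^{-2}$ and $g(t)=-t^{2s}$, $0<s<1/2$, give the two trace functions in the abstract. They are convex by Lemma 6 below.

## 3. Some Technical Results

For an invertible matrix $T$ and pairs $W=(X,S)$, $W'=(X',S')$, we define

$$T\cdot W:=(TXT^T,\ T^{-T}ST^{-1}),\qquad [W,W']:=\tfrac12Tr(XS'+X'S).$$

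This is a group action, and

$$v_i(T\cdot W)=v_i(W),\qquad [T\cdot W,T\cdot W']=[W,W'].$$

The NT scaling maps every $W\in\Omega_n$ to a pair of the form $(V,V)$.

**Lemma 4** *Let $W=(X,S)$ be a positive semidefinite pair.*

*a) (See [12].) $v_i(W)\le\lambda_i\big((X+S)/2\big)$ for every $i$.*

*b) (See [6].) $\displaystyle\sum_i v_i(W)=\max\Big\{Tr\,Z:\begin{pmatrix}X&Z\\Z^T&S\end{pmatrix}\succeq0\Big\}$.*

The next two lemmas are close to Uhlmann's results on partial fidelities [13], and we include short proofs. For $g:(0,\infty)\to\mathbb R$ and $u\ge0$, put

$$g^\sharp(u):=\sup_{t>0}\,\big(-ut-g(t)\big).$$

**Lemma 5** *For $W\in\Omega_n$ and every positive semidefinite pair $W'$, one has*

$$f_g(W)+[W,W']+f_{g^\sharp}(W')\ge0 .$$

*Proof.* By the definition of $g^\sharp$, it suffices to show that $[W,W']\ge\sum_i v_i(W)v_{n+1-i}(W')$. By continuity and invariance we may assume $W'=(U,U)$ with $U\succ0$. Then

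$$[W,W']=Tr\Big(U\,\frac{X+S}2\Big)\ge\sum_i\lambda_i\Big(\frac{X+S}2\Big)\lambda_{n+1-i}(U),$$

and Lemma 4a) completes the proof. ∎

**Lemma 6** *If $g$ is convex and nonincreasing, then $f_g$ is convex on $\Omega_n$. If $g$ is smooth with $g'<0<g''$, then the Hessian of $f_g$ is positive definite.*

*Proof.* For each invertible $T$, the function $Tr\,g\big((TXT^T+T^{-T}ST^{-1})/2\big)$ is convex in $(X,S)$. By Lemma 4a) it is at most $f_g(X,S)$, and equality holds when $T$ is the NT scaling. So $f_g$ is a supremum of convex functions.

By invariance, it suffices to check the second claim at $(V,V)$. Let $X=V+H_1+H_2$ and $S=V+H_1-H_2$ with $H_1,H_2$ small, and put $h_i=\lambda_i(V+H_1)$. Then $v_i\le h_i$ and $\sum_i(h_i^2-v_i^2)=\|H_2\|^2$. Hence, for some $c>0$,

$$f_g(X,S)\ge Tr\,g(V+H_1)+c\|H_2\|^2\ge Tr\,g(V)+\langle g'(V),H_1\rangle+c\|H_1\|^2+c\|H_2\|^2 .$$

The last step uses the convexity of $g(t)-ct^2$ on an interval around the spectrum of $V$. ∎

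**Lemma 7** *If $\Psi$ is convex for every strictly feasible pair of order 2, then*

$$\psi(t)=\tfrac a2t^2+g(t),\qquad a\ge0,\quad g\text{ convex and nonincreasing}. \tag{4}$$

*Conversely, (4) implies that $\Psi$ is convex for every strictly feasible pair.*

*Proof.* The converse follows from (2) and Lemma 6. For the first claim, let $t_1,t_2>0$ and $C=\mathrm{diag}(t_1,t_2)$, and let the primal equations say that $X\in C+\mathbb RI$. The pair $X=C+\theta I$, $S=C+\theta\,\mathrm{diag}(1,-1)$ is strictly feasible for small $|\theta|$, and there

$$\Psi=\psi(t_1+\theta)+\psi\Big(\sqrt{t_2^2-\theta^2}\Big).$$

Convexity at $\theta=0$ gives $\psi''(t_1)\ge\psi'(t_2)/t_2$. Thus (4) holds with $a=\inf\psi''$. ∎

We also need two standard tools. The first is the duality argument behind the factorization theorem of [14].

**Lemma 8** *Let $K=\{w:\exists y,\ L(w,y)\succeq0\}$ be nonempty, and let $\ell$ be affine and nonnegative on $K$. Then there are $Q\succeq0$ and $c\ge0$ such that $\ell(w)=\langle Q,L(w,y)\rangle+c$ whenever $L(w,y)\succeq0$.*

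*Proof.* Restrict $L$ to the affine hull of $\{(w,y):L(w,y)\succeq0\}$. The kernel of $L$ at a relative interior point is annihilated by $L$ on this whole affine space. On the orthogonal complement of that kernel, the constraint is strictly feasible. Now apply strong duality to the minimization of $\ell$. ∎

The second is Puiseux's theorem with parameters (compare [15]).

**Lemma 9** *Let $U\subseteq\mathbb R^d$ be an open ball and let $\phi$ be a semialgebraic map on $U\times(0,1)$. There are $z_0\in U$ and integers $N\ge1$, $l\ge0$ such that $s^l\phi(z,s^N)$ agrees, for $s>0$ and $(z,s)$ near $(z_0,0)$, with a map that is analytic at $(z_0,0)$.*

*Proof.* Each component $\phi_i$ satisfies an equation $P_i(z,\varepsilon,\phi_i(z,\varepsilon))=0$ with $P_i$ a nonzero squarefree polynomial. Also, $\phi$ is continuous off the zero set of a nonzero polynomial $P_0(z,\varepsilon)$. Multiply $P_0$ by the leading coefficients and discriminants of the $P_i$ in their last variable. Write the product as $\varepsilon^{j}\Delta(z,\varepsilon)$ with $\Delta(\cdot,0)\not\equiv0$, and choose $z_0\in U$ with $\Delta(z_0,0)\ne0$.

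Take a small complex polydisc around $(z_0,0)$ and remove $\{\varepsilon=0\}$. Over this set the roots of the $P_i$ form finite unramified coverings and are $O(|\varepsilon|^{-j})$. After a substitution $\varepsilon=s^N$ they become single-valued, and after multiplication by $s^{Nj}$ they extend holomorphically to $s=0$. By continuity, each $\phi_i$ coincides with one such root on the connected real part where $s>0$. ∎

Finally, we use the Tarski-Seidenberg theorem and *semialgebraic choice*: a semialgebraic family of nonempty sets has a semialgebraic selection ([16], Chapter 6).

## 4. Analysis of the Barrier Function

### 4.1. A Necessary Condition

We split $8=3+2+3$. For $z=(A,B,F)$ with $A,B\in\mathbb R^{3\times2}$ and $F\in\mathbb R^{3\times3}$, let

$$G(z):=\begin{pmatrix}I_3&A&F\\0&I_2&B^T\\0&0&I_3\end{pmatrix},\qquad D_\varepsilon:=\mathrm{diag}(\varepsilon I_3,\ I_2,\ \varepsilon^{-1}I_3).$$

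The matrices $G(z)$ form a group, and

$$G(z)^{-1}=G(-A,-B,AB^T-F),\qquad D_\varepsilon G(z)D_\varepsilon^{-1}=G(\varepsilon A,\varepsilon B,\varepsilon^2F). \tag{5}$$

**Lemma 10** *Let $f$ be a bounded limit with $f(T\cdot W)=f(W)$ for all invertible $T$. Suppose that a pair $W_1$ and a constant $c$ satisfy*

$$f(W)+[W,W_1]+c\ge0\quad\text{for all }W\in\Omega_8. \tag{6}$$

*Then, for every $W_0\in\Omega_8$, the polynomial*

$$\sigma(z):=f(W_0)+[G(z)\cdot W_0,\,W_1]+c$$

*is SOS.*

*Proof.* For $\|z\|<1$ and $0<\varepsilon<1$, put $T(z,\varepsilon)=G(z)D_\varepsilon$ and define

$$w(z,\varepsilon):=\big(T(z,\varepsilon)\cdot W_0,\ f(W_0)+\varepsilon\big),\qquad \ell_{z,\varepsilon}(W,t):=t+[W,\,T(z,\varepsilon)\cdot W_1]+c+\varepsilon .$$

Both depend rationally on $(z,\varepsilon)$.

*Step 1: separating shadows of bounded size.* Let $f_j\to f$, where $f_j$ is defined by a shadow $K_j$ of size $k$. Fix $\varepsilon$. All pairs $T(z,\varepsilon)\cdot W_0$ lie in a compact set

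$$\Gamma=\{(X,S):\ R^{-1}I\preceq X\preceq RI,\ \ R^{-1}I\preceq S\preceq RI\}.$$

Choose $j$ with $|f_j-f|<\varepsilon$ on $\Gamma$. The set

$$K=\{(W,t):\ W\in\Gamma,\ (W,t')\in K_j\text{ for some }t'\le t\}$$

is a shadow of size $k+33$. By the invariance of $f$, it contains every $w(z,\varepsilon)$. On $K$ we have $t>f(W)-\varepsilon$. Applying (6) to $T(z,\varepsilon)^{-1}\cdot W$ therefore shows that every $\ell_{z,\varepsilon}$ is nonnegative on $K$.

*Step 2: semialgebraic choices.* These two properties of $K$ are semialgebraic conditions on $\varepsilon$ and on the coefficients of the affine map defining $K$. Hence we can choose affine maps $L_\varepsilon$ of size $k+33$, semialgebraic in $\varepsilon$, whose shadows have both properties. We then choose a semialgebraic $y(z,\varepsilon)$ with $L_\varepsilon(w(z,\varepsilon),y(z,\varepsilon))\succeq0$. Let $M(z,\varepsilon)$ be the positive semidefinite square root of this matrix.

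Apply Lemma 9 to $M$, and let $z_0$ be the resulting point. By Lemma 8 and one more semialgebraic choice, there are a matrix $Q(\varepsilon)\succeq0$ and a scalar $d(\varepsilon)$, both semialgebraic in $\varepsilon$, such that

$$\ell_{z_0,\varepsilon}(w(z,\varepsilon))=\|Q(\varepsilon)^{1/2}M(z,\varepsilon)\|^2+d(\varepsilon)^2\qquad(\|z\|<1). \tag{7}$$

After replacing $N$ by a multiple, $Q(s^N)^{1/2}$ and $d(s^N)$ are convergent Laurent series in $s$ for small $s>0$.

*Step 3: passing to the limit.* For arbitrary $\zeta=(A,B,F)$, define $z_\varepsilon(\zeta)$ by

$$G(z_\varepsilon(\zeta))=G(z_0)\,D_\varepsilon G(\zeta)D_\varepsilon^{-1}.$$

By (5), $z_\varepsilon(\zeta)-z_0$ is a polynomial in $(\varepsilon,\zeta)$ divisible by $\varepsilon$. Moreover, $T(z_\varepsilon(\zeta),\varepsilon)=T(z_0,\varepsilon)G(\zeta)$. By the invariance of $[\cdot,\cdot]$, the left side of (7) at $z=z_\varepsilon(\zeta)$ equals $\sigma(\zeta)+2\varepsilon$.

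Put $\varepsilon=s^N$. Then (7) becomes a finite sum

$$\sigma(\zeta)+2s^N=\sum_i\Big(\sum_{j\ge-j_0}q_{ij}(\zeta)s^j\Big)^2 .$$

The $q_{ij}$ are polynomials, because each Taylor coefficient of $s^lM(z_{s^N}(\zeta),s^N)$ is a polynomial in $\zeta$. For each fixed $\zeta$, the series converge and the identity holds for all small $s>0$. The left side stays bounded as $s\downarrow0$, so $q_{ij}(\zeta)=0$ for $j<0$. Letting $s\downarrow0$ gives $\sigma=\sum_iq_{i0}^2$. ∎

### 4.2. Lower Bound for a Sum of Squares

For $r>0$, $\kappa>0$ and $\beta\ge0$, we define two pairs. The first is

$$W_r:=(YY^T,ZZ^T),\qquad Y^T=(0,\ 0,\ I_3),\qquad Z^T=(I_3,\ 0,\ -rI_3).$$

The second is

$$W'_{\beta,\kappa}:=\big(\mathrm{diag}(\kappa^{-1}I_3,\beta I_2,\kappa^3I_3),\ \ \mathrm{diag}(\kappa^3I_3,\beta I_2,\kappa^{-1}I_3)\big).$$

The values $v_i(W_r)$ are $r$ (three times) and $0$ (five times). The values $v_i(W'_{\beta,\kappa})$ are $\kappa$ (six times) and $\beta$ (twice). Since

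$$Y^TG(z)^T=(F^T,\ B,\ I),\qquad Z^TG(z)^{-1}=(I,\ -A,\ AB^T-F-rI),$$

we obtain

$$[G(z)\cdot W_r,W'_{\beta,\kappa}]=\frac3\kappa+\frac\beta2\big(\|A\|^2+\|B\|^2\big)+\frac{\kappa^3}2\big(\|F\|^2+\|AB^T-F-rI\|^2\big). \tag{8}$$

The product $AB^T$ has rank at most 2, so it cannot approach $rI_3$. The next lemma shows that sums of squares cannot exploit this fact. A similar phenomenon underlies the indecomposable positive maps of Piani and Mora [17].

**Lemma 11** *If $c+[G(z)\cdot W_r,W'_{\beta,\kappa}]$ is SOS, then $c+3\beta r+3/\kappa\ge0$.*

*Proof.* Set $F=0$ and $\omega=\kappa^3/2$. By (8), there are polynomials $q_j$ of degree at most 2 with

$$c+\frac3\kappa+\frac\beta2\big(\|A\|^2+\|B\|^2\big)+\omega\|AB^T-rI\|^2=\sum_jq_j(A,B)^2. \tag{9}$$

The squares of their quadratic parts add up to $\omega\|AB^T\|^2$. So each quadratic part vanishes whenever $AB^T=0$. Taking $A=0$ or $B=0$ shows that it is bilinear in $(A,B)$.

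Now take $A=e_i\xi^T$ and $B=e_l\eta^T$, where $e_i,e_l$ are coordinate vectors and $\xi,\eta\in\mathbb R^2$. The quadratic part becomes a bilinear form in $(\xi,\eta)$ that vanishes on orthogonal vectors, hence a multiple of $\xi^T\eta$. It follows that

$$q_j=c_j+l_j(A,B)+\langle R_j,AB^T\rangle,$$

where $c_j\in\mathbb R$, $l_j$ is linear and $R_j\in\mathbb R^{3\times3}$. We compare the homogeneous parts of (9).

*Degree 4.* The quadratic form $H\mapsto\sum_j\langle R_j,H\rangle^2-\omega\|H\|^2$ vanishes on all matrices of rank at most 2. Its polar form therefore vanishes on all pairs of rank one matrices, so the form is zero. Taking $H=I$ gives

$$\sum_j(Tr\,R_j)^2=3\omega .$$

*Degree 2.* We have

$$\sum_jl_j^2+2\sum_jc_j\langle R_j,AB^T\rangle=\frac\beta2\big(\|A\|^2+\|B\|^2\big)-2\omega r\,Tr(AB^T).$$

Evaluate this at $A=B=e_i\xi^T$ with $\|\xi\|=1$, and sum over $i=1,2,3$. This gives

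$$2\sum_jc_jTr\,R_j\le3\beta-6\omega r .$$

*Degree 0.* We have $\sum_jc_j^2=c+3/\kappa+3\omega r^2$.

Combining the three relations yields

$$0\le\sum_j(c_j+r\,Tr\,R_j)^2\le c+\frac3\kappa+3\beta r. \qquad ∎$$

**Lemma 12** *Let $g$ be convex and nonincreasing on $(0,\infty)$, and assume that $g$ is bounded near $0$ or is semialgebraic. If $f_g$ on $\Omega_8$ is a bounded limit, then $g$ is affine.*

*Proof.* *Case 1: $g$ is bounded near 0.* Extend $g$ continuously to $0$. Fix $r>0$, and let $-\beta$ be a subgradient of $g$ at $3r/2$. Then $\beta\ge0$ and

$$g^\sharp(\beta)=-\tfrac32\beta r-g(\tfrac32r).$$

Also $g^\sharp(\kappa)\to-g(0)$ as $\kappa\to\infty$. Indeed, $g^\sharp\ge-g(0)$, while a supporting line of $g$ at any $t_0>0$ shows that $g^\sharp(\kappa)\le-g(t_0)$ for large $\kappa$.

Let $\kappa$ be large. By Lemma 5, condition (6) holds with $W_1=W'_{\beta,\kappa}$ and $c=f_{g^\sharp}(W_1)$. Apply Lemma 10 with $W_0=W_r+\theta(I,I)$ and let $\theta\downarrow0$. The cone of SOS polynomials of degree at most 4 is closed, so

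$$3g(r)+5g(0)+6g^\sharp(\kappa)+2g^\sharp(\beta)+[G(z)\cdot W_r,W'_{\beta,\kappa}]$$

is SOS. Applying Lemma 11 and letting $\kappa\to\infty$, we get

$$3g(r)\ge g(0)+2g(3r/2).$$

Since $r=\frac13\cdot0+\frac23\cdot\frac{3r}2$, convexity forces $g$ to be affine on $[0,3r/2]$. As $r$ is arbitrary, $g$ is affine.

*Case 2: $g(t)=t^{-q}/q$ with $q>0$.* We show that this case is impossible. Here $g^\sharp(u)=-(1+1/q)u^{q/(q+1)}$. We exchange the roles of the two pairs, and apply Lemmas 5 and 10 with $W_0=W'_{1,\kappa}$ and with $W_r$, for $r=1$, as the pair in (6). This shows that

$$6g(\kappa)+\frac2q-3\Big(1+\frac1q\Big)+[G(z)^{-1}\cdot W_r,\,W'_{1,\kappa}]$$

is SOS. By (5), inversion is a polynomial substitution in $z$, so the same holds with $G(z)$ in place of $G(z)^{-1}$. Lemma 11 gives

$$6g(\kappa)-\frac1q+\frac3\kappa\ge0,$$

which is false for large $\kappa$.

*Case 3: $g$ is semialgebraic and unbounded near 0.* Then $g(t)=c\,t^{-q}(1+o(1))$ as $t\downarrow0$, with $c,q>0$. Hence $s^qf_g(sW)\to c\sum_iv_i(W)^{-q}$ as $s\downarrow0$. The function of Case 2 would then be a bounded limit, so this case is impossible too. ∎

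### 4.3. Proofs of the Theorems

*Proof of Theorem 3.* The condition $X\succ0$ holds if and only if $\begin{pmatrix}X&I\\I&Z\end{pmatrix}\succeq0$ for some $Z$, so $\Omega_n$ is a shadow. Sufficiency now follows from Lemma 4b).

Conversely, let $f_g$ be SDr. Restricting to $X=S=tI$ shows that $g$ is convex and semialgebraic. Restricting to $X=(t+\theta)I$, $S=(t-\theta)I$ shows that the even function $\theta\mapsto g(\sqrt{t^2-\theta^2})$ is convex, so $g$ is nonincreasing. Finally, restricting to $\mathrm{diag}(X,I)$ and $\mathrm{diag}(S,I)$ reduces the order to 8, where Lemma 12 applies. ∎

*Proof of Theorem 1.* If c) holds, then $\Psi=c\big(Tr(XS)-2\sum_iv_i+n\big)$ on $\mathcal F$. By (2) and Lemma 4b), its epigraph is a shadow, which gives a). Clearly a) implies b).

Assume b). By Lemma 7, $\psi$ has the form (4). Let $(X^c,S^c)$ be the point of the central path of $(E)$ with $X^cS^c=I$. The primal equations of $(E)$ are homogeneous, so $\Psi(t^2X^c,S^c)=17\psi(t)$ for all $t>0$. Thus $g$ is semialgebraic.

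We show that $f_g$ on $\Omega_8$ is a bounded limit. Fix $(X,S)\in\Omega_8$. For large $\gamma$, (3) gives

$$\Psi\big(J(\gamma X,S/\gamma,\gamma^2)\big)=\frac a2\big(9\gamma^2+\gamma\,Tr\,X\big)+f_g(X,S)+\sum_{j=1}^9g(w_j), \tag{10}$$

where the $w_j>0$ are the square roots of the eight eigenvalues of $(\gamma I+X)(\gamma I-S)$ and of the number $\gamma^2+\gamma\,Tr\,S$. We have $w_j=\gamma+O(1)$ and

$$\sum_jw_j^2=9\gamma^2+\gamma\,Tr\,X-Tr(XS).$$

Hence, as $\gamma\to\infty$,

$$\sum_j(w_j-\gamma)=\frac1{2\gamma}\sum_j(w_j^2-\gamma^2)-\frac1{2\gamma}\sum_j(w_j-\gamma)^2\ \longrightarrow\ \frac12Tr\,X .$$

The derivative $g'$ is nondecreasing and nonpositive, so it has a finite limit $g'(\infty)$. By the mean value theorem,

$$\sum_jg(w_j)=9g(\gamma)+\tfrac12g'(\infty)\,Tr\,X+o(1).$$

For each $\gamma$, the left side of (10) is an SDr function of $(X,S)$, of size independent of $\gamma$. After subtracting affine functions of $(X,S)$, these functions converge pointwise to $f_g$. By Lemma 12, $g$ is affine. So $\psi$ is a quadratic polynomial, and $\psi(1)=\psi'(1)=0$ gives c). ∎

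*Proof of Theorem 2.* Put $g(t)=t^{1-p}/(p-1)$. Then $\psi_p(t)-t^2/2-g(t)$ is constant.

a) Convexity follows from Lemma 7, and $\Psi$ is semialgebraic because $p$ is rational. The case $p=0$ is covered by the proof of Theorem 1.

Let $p>0$ and $\tau<\psi_p(0)$. On $\mathcal N(\tau)$ the $v_i$ are bounded above and bounded away from zero. By (2), $X$ and $S$ are bounded there, so $\mathcal N(\tau)$ is a compact subset of $\mathcal F$. On $\mathcal F$ the function $\Psi$ is analytic and has a positive definite Hessian by Lemma 6. Its minimum is $0$, so its gradient does not vanish where $\Psi=\tau$.

Scheiderer ([18], Theorem 1.2), extending work of Helton and Nie, proved that a compact convex semialgebraic set is a shadow if its boundary is Nash-smooth and has strictly positive curvature everywhere. We have just verified these assumptions within the affine hull of $\mathcal F$.

b) Put $\rho=1-p\in(0,1)$. We can write

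$$\Psi(J(X,S,x))=f_g(X,S)+H(X,S,x),$$

where $H$ extends smoothly to a neighborhood of $(0,0,x)$ for every $x>0$, and

$$H(0,0,x)=8\psi_p(0)+9\psi_p(\sqrt x).$$

Since $\tau>8\psi_p(0)$, there is $x_*>1$ with $H(0,0,x_*)=\tau$, and $h:=\partial_xH(0,0,x_*)>0$. The function $f_g$ is homogeneous of degree $\rho$, and $\varepsilon=o(\varepsilon^\rho)$. Hence, for fixed $(X,S)\in\Omega_8$ and $t\in\mathbb R$, as $\varepsilon\downarrow0$,

$$\Psi\big(J(\varepsilon X,\varepsilon S,x_*-\varepsilon^\rho t/h)\big)=\tau+\varepsilon^\rho\big(f_g(X,S)-t+o(1)\big). \tag{11}$$

Suppose that $\mathcal N(\tau)$ is a shadow. Let $K_\varepsilon$ be its preimage under the affine map of $(X,S,t)$ that appears in (11). All the $K_\varepsilon$ are shadows of one size. By (11), for small $\varepsilon$ the point $(W,t)$ lies in $K_\varepsilon$ if $t>f_g(W)$, and lies outside it if $t<f_g(W)$. The fiber of $K_\varepsilon$ over $W$ is an interval, so

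$$\inf\{t:(W,t)\in K_\varepsilon\}\longrightarrow f_g(W).$$

Thus $f_g$ is a bounded limit, contrary to Lemma 12.

c) Put $\varepsilon=\tau^{-1/(2p-2)}$, so that $f_g(\varepsilon W)=\sqrt\tau f_g(W)$. The duality gap of (3) is $9x+Tr\,X$, and the contribution of $g$ from its last two blocks tends to zero as $x\to\infty$. Therefore, as $\tau\to\infty$,

$$\Psi\Big(J\big(\varepsilon X,\varepsilon S,\tfrac29(\tau-t\sqrt\tau)\big)\Big)=\tau+\sqrt\tau\,\big(f_g(X,S)-t+o(1)\big).$$

Suppose the sets $\mathcal N(\tau)$ had bounded size along some sequence $\tau\to\infty$. The argument in b) would then make $f_g$ a bounded limit, again contrary to Lemma 12. ∎

## 5. Concluding Remarks

Up to scaling, the kernel $(t-1)^2/2$ is the only one whose barrier is SDr for every strictly feasible SDP. The logarithmic kernel fails simply because it is not semialgebraic. The kernels $\psi_p$ with rational $p\ne0,1$ fail although their barriers are convex and semialgebraic, and are representable in linear optimization. These results concern exact representations and limits of bounded size. They do not exclude approximations of growing size, and they have no bearing on iteration bounds.

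Two ranges remain undecided. The first concerns the order in Theorem 3, which cannot be lowered to 2. Indeed, let $n=2$ and let $g$ be nonincreasing and SDr. By weak majorization, $f_g(W)$ is the minimum of $g(u_1)+g(u_2)$ subject to

$$0<u_1\le u_2,\qquad \begin{pmatrix}X&u_1I\\u_1I&S\end{pmatrix}\succeq0,\qquad u_1+u_2\le v_1(W)+v_2(W),$$

so $f_g$ is SDr by Lemma 4b). We do not know what happens for $3\le n\le7$. The second concerns the neighborhoods: for $0<p<1$, Theorem 2 leaves open the thresholds $\psi_p(0)\le\tau\le8\psi_p(0)$.
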